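\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\title{A Sharp Threshold for the Impact of Degree Inequality\\ on Node Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benchmarks suggest that Graph Neural Networks (GNNs) do worse on graphs whose degrees have a large Gini coefficient. We determine when this is a limitation of the data, which no architecture can remove. In the sparse two-class Degree-Corrected Contextual Stochastic Block Model, say that the \emph{Gini law} holds if the Bayes error never decreases when the degree distribution becomes more unequal in the Lorenz order. We prove that the law has a sharp threshold in the signal-to-noise ratio $\lambda$ of the graph. Above the threshold it holds for all degree distributions, however heavy their tails. Below it, more inequality can strictly improve the optimal accuracy. The threshold is bounded by an absolute constant, vanishes for strong features, and exceeds the Kesten--Stigum value for weak features. We compute it exactly in the large-degree limit. For large $\lambda$, a Gini coefficient $G$ multiplies the Bayes error by at least $\cosh^2((\lambda-2)G/4)$, and this exponential rate is optimal. Finally, mutual information has no such threshold: to leading order, inequality never increases it, for any number of classes and any features.
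\end{abstract}

\section{Introduction}

The accuracy of a GNN depends heavily on the graph it is given, and much work has gone into finding the data properties responsible. Homophily is the best understood. Li, Mei and Ma~\cite{li} found another. In a regression over benchmarks, the Gini coefficient of the degrees (Gini-Degree) had a negative coefficient for every model they tested. They supported this with a controlled experiment and with a theorem on the Degree-Corrected Contextual Stochastic Block Model (DC-CSBM): after one graph convolution, nodes of large enough degree are linearly separable. Their step from this theorem to Gini-Degree is qualitative.

This leaves the main question open. Fix the average degree, the homophily and the features, and make the degrees more unequal. Does the task become harder, or do we only need a better architecture? Even the sign of the effect is unclear. In other experiments, Brown et al.~\cite{brown} found that heavy-tailed degrees \emph{improve} GNN accuracy. Two mechanisms compete. Extra neighbors have diminishing returns, so moving edges to hubs wastes them. But in an unequal graph a typical neighbor is a hub, and hubs send more reliable messages. The second effect feeds back on itself at every distance.

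We settle this competition for the Bayes error of the sparse DC-CSBM. This error bounds every classifier from below and is attained by deep message passing. We measure inequality by the Lorenz order, of which the Gini coefficient is the standard numerical summary.

Our contribution has three parts. First, we prove that the Bayes error is monotone in the Lorenz order above a critical signal-to-noise ratio, and is not monotone below it (Theorem~\ref{thm:main}). We bound the critical value uniformly over all parameters and identify its large-degree limit (Theorem~\ref{thm:limit}). Second, we prove a lower bound on the price of a given Gini coefficient, with the optimal exponential rate (Theorem~\ref{thm:gini}). Third, we show that the information about the labels is monotone at every signal strength, in a much more general model (Theorem~\ref{thm:info}).

\section{Related Work}

\subsection{Node Degrees and GNN Performance}
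Within one graph, low-degree nodes tend to be classified less accurately~\cite{tang,subramonian}. This does not compare different graphs, because changing the degree distribution also changes the quality of every message. The dataset-level question comes from~\cite{li}, whose analysis extends~\cite{bfj21}. Message passing on the sparse contextual block model~\cite{deshpande}, without degree correction, is studied in~\cite{bfj23,baranwal26}.

\subsection{Optimal Inference in Block Models}
The theory of the degree-corrected block model~\cite{karrer} also points both ways. Heterogeneity lowers the detection threshold~\cite{glm18,glm17}. It worsens the minimax rate of Gao et al.~\cite{gao}, which is an average of exponentials in the degree parameters; see also~\cite{ke}. These rates concern diverging signal and do not give exact errors. At fixed signal, the optimality of belief propagation was proved in some regimes in~\cite{mns,mx}, and in general for two symmetric classes by Yu and Polyanskiy~\cite{yp}. We use their uniqueness theorem. It describes the error through a distributional fixed point but does not compare degree distributions.

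\subsection{Stochastic Ordering of Degree Distributions}
The closest comparison results concern connectivity. Britton and Trapman~\cite{bt} maximize the giant component at a given mean degree. Leskel\"a and Ngo~\cite{ln} show that degree variability can enlarge the giant component through size biasing, and give sufficient conditions under which it shrinks it. The fixed point there is a single number, whereas ours is a probability law. Degree distributions are also optimized in coding theory, from which we borrow symmetric laws and their Fourier transform~\cite{ru}. For convexity of error rates in the signal-to-noise ratio of a single channel, see~\cite{loyka}.

\section{Theoretical Analysis on Degree Inequality}

\subsection{The Sparse DC-CSBM}

\paragraph{The Graph Data.}
A \emph{weight law} is a probability law $P$ on $[0,\infty)$ with mean one. No other moment is assumed finite. Each node $i\in[n]$ independently receives a uniform label $y_i\in\{\pm1\}$ and a weight $\theta_i\sim P$. Given these, the edge counts (for $i<j$) and the features are independent, with
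\[
\mathbf A_{ij}\sim\mathrm{Poi}\Big(\theta_i\theta_j\frac{k(1+\Gamma y_iy_j)}{n}\Big),\qquad \mathbf x_i\sim\mathcal N(\mathbf c_{y_i},\sigma^2\mathbf I).
\]
Here $k>0$ is the average degree and $0<|\Gamma|<1$, so heterophily is allowed. In the notation of~\cite{li}, $\Gamma=(p-q)/(p+q)$. The signal-to-noise ratios of the graph and of the features are
\[
\lambda=k\Gamma^2,\qquad s=\frac{\|\mathbf c_{+1}-\mathbf c_{-1}\|^2}{4\sigma^2}>0 .
\]
All parameters are fixed as $n\to\infty$. With $Z\sim\mathcal N(0,1)$, put
\[
Q(\gamma)=\mathbb P(Z>\sqrt\gamma),\qquad F(\gamma)=\E\tanh^2(\gamma+\sqrt\gamma Z).
\]
The best classifier that ignores the graph has error $Q(s)$.

\begin{proposition}[Bayes Error]\label{prop:bayes}
The least expected fraction of misclassified nodes, over all functions of $(\mathbf A,\mathbf X)$, has a limit $\Err(P)$ as $n\to\infty$. The limiting error of $\ell$ rounds of belief propagation tends to $\Err(P)$ as $\ell\to\infty$.
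\end{proposition}

This is a standard consequence of~\cite{yp}; see Appendix~\ref{app:prelim}.

\paragraph{Degree Inequality.}
The Gini coefficient is $G(P)=\frac12\E|\theta-\theta'|$ for independent $\theta,\theta'\sim P$. We write $P\preceq P'$ if $\int\varphi\,dP\le\int\varphi\,dP'$ for all convex $\varphi$. This is the \emph{Lorenz order}~\cite{moa}: for every $u$, the lightest fraction $u$ of the nodes holds no more weight under $P'$ than under $P$. It implies $G(P)\le G(P')$. Poisson mixing preserves it, so the observed degree distributions are ordered too. The least element is the point mass $\delta_1$, which is the model without degree correction.

\begin{definition}[Gini Law]
The Gini law holds at $(\lambda,\Gamma,s)$ if $\Err(P)\le\Err(P')$ for all weight laws $P\preceq P'$.
\end{definition}

\paragraph{Sketch of the Analysis.}
We derive an exact identity $\Err(P')-\Err(P)=\int g(k\theta)\,d(P'-P)(\theta)$. Here $g(D)$ is the error of a node of expected degree $D$, plus a term for its effect on all other nodes. The law follows if $g$ is convex. A Fourier representation shows that the first term is always convex. The second is not, and the work lies in comparing the two curvatures at every $D$, including where both are exponentially small.

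\subsection{A Sharp Threshold for the Gini Law}

\begin{theorem}[Sharp Threshold]\label{thm:main}
For every $\Gamma$ and $s$ there is a number $\lambda_c(\Gamma,s)\geq0$ such that the Gini law holds for all $\lambda>\lambda_c$ and fails for all $0<\lambda<\lambda_c$. There is an absolute constant $C_0$ such that, for every $\Gamma$:
\begin{enumerate}
\item $\lambda_c\le C_0$ for all $s$;
\item $\lambda_c=0$ if $s\ge C_0$;
\item $\lambda_c>1$ if $s\le10^{-5}$.
\end{enumerate}
If $\max(\lambda,s)\ge C_0$, then $\Err(P)<\Err(P')$ whenever $P\preceq P'$ and $P\ne P'$.
\end{theorem}

\begin{remark}
One constant serves for all homophily levels and all pairs of weight laws, even if most nodes are nearly isolated. Item 3 shows that the transition differs from the Kesten--Stigum threshold $\lambda=1$ of the model without degree correction. We have not optimized $C_0$, and the value given by the proof is very large. The next theorem shows that at large degree the true constants are small.
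\end{remark}

\subsection{The Exact Threshold at Large Degree}

At fixed $\lambda$, large average degree means $\Gamma\to0$. Define
\[
K=\max_{v\ge0}\frac{2F'(s+v)+vF''(s+v)}{Q''(s+v)},\qquad
\Delta(v)=K|Q'(s+v)|+vF'(s+v)-F(s+v).
\]

\begin{theorem}[Exact Threshold]\label{thm:limit}
For every $s>0$,
\begin{equation}\label{eq:lstar}
\lim_{\Gamma\to0}\lambda_c(\Gamma,s)=\lambda_*(s):=\sup\Big\{\frac{(\E V)^2}{\E[VF(s+V)]}\;:\;\E[V\Delta(V)]>0\Big\},
\end{equation}
where $V$ ranges over integrable nonnegative random variables and $\sup\emptyset=0$. We have $\lambda_*(s)<5.4$ for all $s$. Moreover, $\lambda_*(s)=0$ if and only if $K|Q'(s)|\le F(s)$. This condition holds for $s\ge2$ and fails for $s\le0.48$.
\end{theorem}

\begin{remark}
For fixed $\lambda$ and $s$, the law therefore holds at large degree if $\lambda\ge5.4$, or if the features alone give $93\%$ accuracy. If they give at most $75\%$, inequality can help on a weakly informative graph.
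\end{remark}

\subsection{Consequences for Gini-Degree}

The Pareto laws of mean one form a chain in the Lorenz order. So when $\max(\lambda,s)\ge C_0$, the Bayes error is a strictly increasing function of Gini-Degree along the power-law family. This is the two-class, Bayes-optimal counterpart of the controlled experiment in~\cite{li}. For arbitrary laws, the Gini coefficient alone gives a lower bound.

\begin{theorem}[Price of Inequality]\label{thm:gini}
If $\lambda\ge C_0$, then for all $\Gamma$, $s$ and $P$,
\[
\Err(P)\ \ge\ \Err(\delta_1)\,\cosh^2\Big(\frac{(\lambda-2)\,G(P)}{4}\Big).
\]
The rate is optimal: for all $s,\varepsilon>0$ and $G\in(0,1)$ there is $P$ with $G(P)=G$ and
\[
\limsup_{\lambda\to\infty}\frac1\lambda\log\lim_{\Gamma\to0}\frac{\Err(P)}{\Err(\delta_1)}\le \frac G2+\varepsilon .
\]
\end{theorem}

\subsection{Information Has No Threshold}

One might think that inequality helps below the threshold by adding information. It does not. Let the labels be i.i.d.\ in any finite set $\mathcal Y$. Given the labels, let the features and edge counts be independent, where $\mathbf x_i$ has any law depending only on $y_i$, and $\mathbf A_{ij}\sim\mathrm{Poi}(\theta_i\theta_jW(y_i,y_j)/n)$. Here $W$ is any fixed symmetric matrix with positive entries, and the weights are deterministic. Let $I_n(\theta)$ be the mutual information between the label vector and $(\mathbf A,\mathbf X)$. For vectors with equal sums, the Lorenz order is majorization.

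\begin{theorem}[Information Law]\label{thm:info}
Fix $M<\infty$. Uniformly over $\theta,\theta'\in[0,M]^n$ such that $\theta'$ majorizes $\theta$, we have $I_n(\theta')\le I_n(\theta)+o(n)$.
\end{theorem}

The four theorems are proved in Appendices~\ref{app:main}--\ref{app:info}.

\section{Conclusion}

In the sparse two-class DC-CSBM, the harm done by unequal degrees is a property of the data once the signal exceeds a constant. Below a sharp threshold the effect can reverse, although inequality adds no information. We have not determined the threshold exactly at fixed $\Gamma$. Our accuracy results also do not cover more than two classes, or particular trained architectures of fixed depth.

\begin{thebibliography}{99}\small
\bibitem{baranwal26} A. Baranwal. The value of depth in message passing on sparse graphs: a Kesten--Stigum dichotomy. arXiv:2607.16676.
\bibitem{bfj21} A. Baranwal, K. Fountoulakis, A. Jagannath. Graph convolution for semi-supervised classification: improved linear separability and out-of-distribution generalization. ICML, 2021.
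\bibitem{bfj23} A. Baranwal, K. Fountoulakis, A. Jagannath. Optimality of message-passing architectures for sparse graphs. NeurIPS, 2023.
\bibitem{bt} T. Britton, P. Trapman. Maximizing the size of the giant. J. Appl. Probab., 2012.
\bibitem{brown} D. Brown et al. Global minima, recoverability thresholds, and higher-order structure in GNNs. arXiv:2310.07667.
\bibitem{ckpz} A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborov\'a. Information-theoretic thresholds from the cavity method. Adv. Math., 2018.
\bibitem{deshpande} Y. Deshpande, A. Montanari, E. Mossel, S. Sen. Contextual stochastic block models. NeurIPS, 2018.
\bibitem{gao} C. Gao, Z. Ma, A. Zhang, H. Zhou. Community detection in degree-corrected block models. Ann. Statist., 2018.
\bibitem{glm17} L. Gulikers, M. Lelarge, L. Massouli\'e. Non-backtracking spectrum of degree-corrected stochastic block models. ITCS, 2017.
\bibitem{glm18} L. Gulikers, M. Lelarge, L. Massouli\'e. An impossibility result for reconstruction in the degree-corrected stochastic block model. Ann. Appl. Probab., 2018.
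\bibitem{hofstad} R. van der Hofstad. \emph{Random Graphs and Complex Networks}, Vol. 2. Cambridge, 2024.
\bibitem{karrer} B. Karrer, M. Newman. Stochastic blockmodels and community structure in networks. Phys. Rev. E, 2011.
\bibitem{ke} Z. T. Ke, J. Wang. Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.
\bibitem{ln} L. Leskel\"a, H. Ngo. The impact of degree variability on connectivity properties of large networks. arXiv:1508.03379.
\bibitem{li} T. W. Li, Q. Mei, J. Ma. A metadata-driven approach to understand graph neural networks. NeurIPS, 2023.
\bibitem{loyka} S. Loyka, V. Kostina, F. Gagnon. On convexity of error rates in digital communications. IEEE Trans. Inf. Theory, 2013.
\bibitem{moa} A. Marshall, I. Olkin, B. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, 2011.
\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.
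\bibitem{mns} E. Mossel, J. Neeman, A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. Ann. Appl. Probab., 2016.
\bibitem{mx} E. Mossel, J. Xu. Local algorithms for block models with side information. ITCS, 2016.
\bibitem{ru} T. Richardson, R. Urbanke. \emph{Modern Coding Theory}. Cambridge, 2008.
\bibitem{subramonian} A. Subramonian, J. Kang, Y. Sun. Theoretical and empirical insights into the origins of degree bias in graph neural networks. NeurIPS, 2024.
\bibitem{tang} X. Tang et al. Investigating and mitigating degree-related biases in graph convolutional networks. CIKM, 2020.
\bibitem{yp} Q. Yu, Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242.
\end{thebibliography}

\appendix

\section{The Bayes Error and Its Fourier Representation}\label{app:prelim}

In Appendices~\ref{app:prelim} and~\ref{app:main}, $c$ and $C$ denote positive absolute constants that may change from line to line.

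\paragraph{Symmetric Laws.}
A law $\mu$ on $\mathbb R$ is \emph{symmetric} if $\tilde\mu(dh)=e^{-h}\mu(dh)$ is an even measure. These are the laws, given the label $+1$, of half the log-likelihood ratio in a symmetric experiment~\cite{ru}. The posterior mean of the label is $\tau=\tanh h$. We write $\psi[\tau]$ for a function $\psi(h)$ expressed in the variable $\tau$, and $\ip\psi\mu=\int\psi\,d\mu$. For even $\psi$ this equals $\int\psi\cosh\,d\tilde\mu$. Put
\[
\pp=\frac{1-|\tau|}2=\frac{e^{-|h|}}{2\cosh h},\qquad \qq=1-\tau^2,\qquad m(\mu)=1-\ip\qq\mu .
\]
The Bayes error of the experiment is $\ip\pp\mu$.

Let $\cB\mu$ be the law of the message $\xi=\epsilon\artanh(\Gamma\tanh h)$, where $h\sim\mu$ and $\epsilon$ is an independent sign of mean $\Gamma$. Let $N_D\mu$ be the law of an $\mathcal N(s,s)$ variable plus $\mathrm{Poi}(D)$ independent messages. Both laws are symmetric. They do not depend on the sign of $\Gamma$, so we take $\Gamma>0$. We will see that
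\begin{equation}\label{eq:fp}
\Err(P)=\E\ip{\pp}{N_{k\theta}\mu_P},\qquad\text{where}\qquad \mu_P=\E[\theta\,N_{k\theta}\mu_P],\quad\theta\sim P.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:bayes} and of~\eqref{eq:fp}]
The labelled, weighted neighborhood of a node converges locally to a branching process~\cite[Chapter 3]{hofstad}. The root has weight law $P$, and the other nodes have the size-biased law $\theta P(d\theta)$. A node of weight $\theta$ has $\mathrm{Poi}(k\theta)$ children, each of which keeps its label with probability $(1+\Gamma)/2$. On this tree, one round of belief propagation maps $\mu$ to $\E[\theta N_{k\theta}\mu]$.

We use~\cite[Theorem 1]{yp}. For any offspring law and any nontrivial symmetric side information, this map has at most one symmetric fixed point other than $\delta_0$. Its iterates from any symmetric law other than $\delta_0$, including $\delta_{+\infty}$, converge weakly to that fixed point if it exists, and to $\delta_0$ otherwise. Every iterate has $m\ge F(s)>0$, so the fixed point $\mu_P$ exists. Hence the error on the tree of depth $\ell$ converges to~\eqref{eq:fp}, whether or not the labels at depth $\ell$ are revealed. The second case gives the upper bound on the Bayes error of the graph.

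For the lower bound, reveal all weights, and all labels at distance at least $\ell$ from the node. As a function of the labels, the likelihood of $\mathbf A$ is proportional to
\[
\prod_{i<j}(1+\Gamma y_iy_j)^{\mathbf A_{ij}}\cdot\exp\Big(-\frac{k\Gamma}{2n}\Big(\sum_i\theta_iy_i\Big)^2\Big).
\]
The sum is $o_{\mathbb P}(n)$, and the hidden labels change it by $O_{\mathbb P}(1)$. So the exponential is constant in the hidden labels up to a factor $1+o_{\mathbb P}(1)$. The posterior is thus asymptotically the tree posterior with revealed boundary. Let $\ell\to\infty$.
\end{proof}

\paragraph{Fourier Representation.}
The transform $\hat\mu(t)=\int\cos(th)\,\tilde\mu(dh)$ is multiplicative under convolution. Given $\mu$ and $D$, put
\[
\alpha(t)=\frac{1+t^2}2,\quad a(t)=\E\Big[1-\frac{\cos t\xi}{\cosh\xi}\Big],\quad a_0=a(0),\quad b=a-a_0,\quad L=\frac s2+Da_0 .
\]
The transform of $N_D\mu$ is the positive function
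\[
\hat N_D(t)=e^{-s\alpha(t)-Da(t)}.
\]
Let $w(t)=\frac1{2\pi(1+t^2)}$ and $\omega(t)=\frac12\sech(\pi t/2)$. Unlabelled integrals are over $t\in\mathbb R$. Since $\int w\cos(th)=e^{-|h|}/2$ and $\int\omega\cos(th)=\sech h$,
\begin{equation}\label{eq:fourier}
\ip\pp\mu=\int w\hat\mu,\quad\ip\qq\mu=\int\omega\hat\mu,\quad Q(\gamma)=\int we^{-\gamma\alpha},\quad 1-F(\gamma)=\int\omega e^{-\gamma\alpha}.
\end{equation}
The Taylor series of $\sech$ gives $\int\omega=\int\omega\alpha=1$ and $\int\omega\alpha^2=2$.

\begin{lemma}[Basic Estimates]\label{lem:basic}
Let $\mu$ be symmetric and $m=m(\mu)$.
\begin{itemize}
\item[(a)] $\Gamma^2m/2\le a_0\le\Gamma^2m$, \ $0\le b\le a_0t^2$, \ $|1-a|\le1-a_0$, \ and $\int\omega a=\Gamma^2m$.
\item[(b)] $\ip{e^{-h/2}}{N_D\mu}\le e^{-3L/4}$.
\item[(c)] If $\Gamma\le\frac12$ and $1\le R\le1/\Gamma$, then $\int\hat N_D/(1+t^2/R^2)\le Ce^{-L}\min(R,L^{-1/2})$.
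\item[(d)] If $\mu=\mu_P$, then $m\ge\max(1-e^{-s/2},\,1-2/\lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Use $\sech\xi=\sqrt{1-\Gamma^2\tau^2}$, the inequality $1-\cos t\xi\le t^2(\cosh\xi-1)$, and~\eqref{eq:fourier} for $\cB\mu$.

(b) By symmetry and $\cosh(\xi/2)-1\le(\cosh\xi-1)/4$, we have $\E e^{-\xi/2}=\E[\cosh(\xi/2)/\cosh\xi]\le1-\frac34a_0$. The Gaussian term contributes the factor $e^{-3s/8}$.

(c) For $|t|\le1/\Gamma$ we have $|t\xi|\le1.1$ and $|\xi|\le0.55$, so $1-\cos t\xi\ge\frac12t^2(\cosh\xi-1)$. Hence $\hat N_D\le e^{-L(1+t^2/2)}$ on $[-R,R]$. For larger $t$ we use the smoothing argument behind Esseen's concentration inequality. The function $\Lambda(t)=(1-|t|/R)_+$ has a nonnegative Fourier transform, and $\hat N_D$ is the transform of a positive measure. So for all $j\in\mathbb Z$,
\[
\int\Lambda(t-jR)\hat N_D\le\int\Lambda\hat N_D\le Ce^{-L}\min(R,L^{-1/2}).
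\]
Now use $(1+t^2/R^2)^{-1}\le C\sum_j\Lambda(t-jR)/(1+j^2)$.

(d) By~\eqref{eq:fp}, (a), $e^{-x}\le1/(1+x)$ and Jensen's inequality,
\[
1-m\le e^{-s/2}\,\E[\theta e^{-\lambda m\theta/2}]\le\frac{e^{-s/2}}{1+\lambda m/2}.
\]
Thus $m\ge1-e^{-s/2}>0$. Then $(1-m)(1+\lambda m/2)\le1$ gives $\lambda(1-m)\le2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Proof Sketch.}
We pull the error function $\pp$ backwards along the edges of the tree. Lemma~\ref{lem:edge} bounds one such step. Lemma~\ref{lem:identity} sums all the steps into an exact comparison identity. Lemma~\ref{lem:curv} shows that a small sum cannot destroy convexity.

\paragraph{What Is New in the Proof.}
Contraction of belief propagation at high signal goes back to~\cite{mns}. A small feedback term is not enough here, since $P$ and $P'$ may differ only at degrees where the direct effect is smaller still. The new ingredient is a cone of test functions that is preserved by the backward step and satisfies a \emph{relative} curvature bound at all degrees.

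\begin{definition}[Losses]
A \emph{loss} is an even function $\psi\ge0$ that is concave in $\tau\in(-1,1)$ and satisfies
\[
\|\psi\|:=\sup_h e^{|h|/2}\cosh(h)\,\psi(h)<\infty .
\]
\end{definition}

Both $\pp$ and $\qq$ are losses, with $\|\pp\|=\frac12$ and $\|\qq\|\le2$. For $\phi=\psi\cosh$ one computes
\begin{equation}\label{eq:ode}
\phi-\phi''=-\sech^3(h)\,\partial_\tau^2\psi .
\end{equation}
So concavity in $\tau$ means that the distribution $\phi-\phi''$ is a positive measure. Testing against wide smooth cutoffs shows that its mass is $\int\phi\,dh\le4\|\psi\|$. Let $r_\psi$ be its Fourier transform. By Fourier inversion,
\begin{equation}\label{eq:r}
\phi(h)=\int w\,r_\psi\cos(th),\qquad\ip\psi\mu=\int w\,r_\psi\,\hat\mu,\qquad|r_\psi|\le4\|\psi\| .
\end{equation}

\begin{lemma}[One Backward Step]\label{lem:edge}
For a loss $\psi$, let $\chi=(\phi*\widetilde{N_D\mu})/\cosh$ and $U_{D,\mu}\psi\,[\tau]=\chi[\Gamma\tau]-\chi[\Gamma]$. Then $U_{D,\mu}\psi$ is a loss, and for all symmetric laws $\nu,\nu'$,
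\begin{gather}
\ip{\psi}{(N_D\mu)*(\cB\nu'-\cB\nu)}=\ip{U_{D,\mu}\psi}{\nu'-\nu},\label{eq:adjoint}\\
\|U_{D,\mu}\psi\|\le C\,\Gamma^2L^{-1/2}e^{-L/2}\,\|\psi\|.\label{eq:step}
\end{gather}
\end{lemma}

\begin{proof}
Convolution with an even positive measure preserves evenness, positivity and $\phi-\phi''\ge0$. For $h\ge0$ we have $\phi(h-z)\le\|\psi\|e^{-h/2}e^{z/2}$. So by Lemma~\ref{lem:basic}(b), $\chi$ is a loss with $\|\chi\|\le e^{-3L/4}\|\psi\|$. In particular $\chi$ decreases in $|\tau|$, and $U_{D,\mu}\psi$ is even, concave and nonnegative. We have $\ip\psi{(N_D\mu)*\cB\nu}=\ip\chi{\cB\nu}=\ip{\chi[\Gamma\tau]}\nu$. This gives~\eqref{eq:adjoint}, because $\nu'-\nu$ has mass zero.

Since $|\partial_\tau\chi|$ increases on $[0,1)$, for $\tau\ge0$ we have
\[
U_{D,\mu}\psi\,[\tau]=\int_\tau^1\Gamma\,\big|(\partial_\tau\chi)[\Gamma z]\big|\,dz\le\chi[\tau].
\]
This proves~\eqref{eq:step} for $\Gamma>\frac12$. For $\Gamma\le\frac12$, comparing the slopes of chords gives
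\[
U_{D,\mu}\psi\,[\tau]\le2(1-|\tau|)\big(\chi[\Gamma]-\chi[\tfrac32\Gamma]\big)\le4\,\pp[\tau]\,\big(\chi[0]-\chi[\tfrac32\Gamma]\big).
\]
Let $h_1=\artanh(\frac32\Gamma)\le2\Gamma$. Then $0\le1-\cos(th_1)/\cosh h_1\le2\min(1,\Gamma^2(1+t^2))$. By~\eqref{eq:r},
\[
\chi[0]-\chi[\tfrac32\Gamma]=\int w\,r_\psi\hat N_D\Big(1-\frac{\cos th_1}{\cosh h_1}\Big)\le C\|\psi\|\,\Gamma^2\int\frac{\hat N_D}{1+\Gamma^2t^2}.
\]
Apply Lemma~\ref{lem:basic}(c) with $R=1/\Gamma$.
\end{proof}

For a symmetric law $\mu$ and a loss $\psi$, define
\[
f(D)=\ip\pp{N_D\mu},\qquad u_\psi(D)=D\,\ip\psi{N_D\mu}.
\]
If $m(\mu)>0$, these functions are bounded on $[0,\infty)$, and
\begin{equation}\label{eq:second}
f''=\int w\,a^2\hat N_D>0,\qquad u_\psi''=\int w\,r_\psi\,(Da^2-2a)\hat N_D .
\end{equation}

\begin{lemma}[Comparison Identity]\label{lem:identity}
Let $P,P'$ be weight laws, with expectations $\E,\E'$ and fixed points $\mu,\mu'$. Put $\mu_z=(1-z)\mu+z\mu'$ and
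\[
\bar U_D=\int_0^1U_{D,\mu_z}\,dz,\qquad\psi_0=\Gamma^{-2}\,\E'[\theta\,\bar U_{k\theta}\pp],\qquad\cK=k\,\E'[\theta^2\,\bar U_{k\theta}].
\]
Suppose that $\sum_{j\ge0}\|\cK^j\psi_0\|<\infty$. Then $\Psi=\sum_{j\ge0}\cK^j\psi_0$ is a loss. With $f$ and $u_\Psi$ defined from $\mu$,
\[
\Err(P')-\Err(P)=(\E'-\E)\,g(k\theta),\qquad g=f+\Gamma^2u_\Psi .
\]
\end{lemma}

\begin{proof}
Sums and mixtures of losses are losses when their norms are summable. The compound Poisson form of $N_D$ gives $\partial_zN_D\mu_z=D\,(N_D\mu_z)*(\cB\mu'-\cB\mu)$. By~\eqref{eq:adjoint},
\[
\ip\psi{N_D\mu'-N_D\mu}=D\ip{\bar U_D\psi}{\mu'-\mu}.
\]
Insert this in the two equations of~\eqref{eq:fp}. For every loss $\psi$ we get
\begin{align*}
\Err(P')-\Err(P)&=(\E'-\E)f(k\theta)+\lambda\ip{\psi_0}{\mu'-\mu},\\
\ip\psi{\mu'-\mu}&=k^{-1}(\E'-\E)\,u_\psi(k\theta)+\ip{\cK\psi}{\mu'-\mu}.
\end{align*}
Sum the second equation over $\psi=\cK^j\psi_0$ and substitute in the first.
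\end{proof}

\begin{lemma}[Relative Curvature]\label{lem:curv}
Assume that $m(\mu)\ge\frac12$, or that $m(\mu)>0$ and $\Gamma\le\frac12$. For every loss $\psi$ and every $D\ge0$,
\[
u_\psi''(D)\ge-\frac{C\|\psi\|}{a_0}\,f''(D).
\]
\end{lemma}

\begin{proof}
Normalize $\|\psi\|=1$. If $Da_0\le1$, then $|Da^2-2a|\le3a^2/a_0$ and~\eqref{eq:second} gives the claim. So assume $Da_0>1$, whence $D>1$. Lemma~\ref{lem:basic}(a) gives $\hat N_D\ge e^{-L(1+t^2)}$, so
\begin{equation}\label{eq:flower}
f''\ge c\,a_0^2\,e^{-L}(1+L)^{-1/2}.
\end{equation}

\emph{Case $\Gamma\le\frac12$.} Split $Da^2-2a=Da_0^2-2a+D(2a_0b+b^2)$ in~\eqref{eq:second}. The first term contributes $Da_0^2\ip\psi{N_D\mu}\ge0$. The second contributes at most $8f''/a_0$ in absolute value. For the third,
\[
0\le D(2a_0b+b^2)\le a_0\big(2Db+(Db)^2\big)\le Ca_0e^{Db/2},\qquad e^{Db/2}\hat N_D=e^{-Da_0/2}\hat N_{D/2}.
\]
Apply Lemma~\ref{lem:basic}(c) at $D/2$ with $R=1$. The third contribution is at most $Ca_0e^{-L}(1+L)^{-1/2}$ in absolute value, and~\eqref{eq:flower} finishes this case.

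\emph{Case $\Gamma>\frac12$.} Now $a_0\ge\frac1{16}$. Let $e_j=\ip\psi{\mathcal N(s,s)*(\cB\mu)^{*j}}$. By~\eqref{eq:r} and Lemma~\ref{lem:basic}(a), $0\le e_j\le4Q(s)(1-a_0)^j$. Differentiating the Poisson series gives
\[
u_\psi''(D)=\sum_{j\ge0}e_j\,\frac{e^{-D}D^j}{j!}\cdot\frac{(j+1-D)^2-(j+1)}{D}.
\]
A term is negative only if $|j+1-D|<\sqrt{j+1}$. Then $\sqrt{j+1}\le\sqrt D+1\le2\sqrt D$, so the last fraction is at least $-4$, and $j\ge D-3\sqrt D$. Using $1-a_0\le e^{-a_0-a_0^2/2}$, we obtain
\[
u_\psi''\ge-16\,Q(s)\,e^{-Da_0}\,e^{-D/512+5\sqrt D}\ge-\frac{Ce^{-L}}{\sqrt{(1+s)(1+D)}} .
\]
Since $(1+s)(1+D)\ge1+L$, the claim follows from~\eqref{eq:flower}.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Existence of the threshold.} For $\rho\in(0,1)$, let $P^\rho$ be the law of a weight that equals $\theta/\rho$ with probability $\rho$ and $0$ otherwise, where $\theta\sim P$. The fixed point equation for $P^\rho$ at $\lambda$ is the one for $P$ at $\lambda/\rho$. Writing $\lambda$ as a subscript, we get
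\begin{equation}\label{eq:pad}
\Err_\lambda(P^\rho)=(1-\rho)Q(s)+\rho\,\Err_{\lambda/\rho}(P).
\end{equation}
The map $P\mapsto P^\rho$ preserves $\preceq$. So the Gini law at $\lambda$ implies it at every larger value. Let $\lambda_c$ be the infimum of the values at which it holds.

\emph{Items 1 and 2.} Let $\max(\lambda,s)\ge C_0\ge4$ and $P\preceq P'$. By Lemma~\ref{lem:basic}(d), every $\mu_z$ has $m\ge\frac12$. So $a_0\ge\Gamma^2/4$, and $L\ge s/2+\lambda\theta/4$ at $D=k\theta$. Write $\eta(L)=L^{-1/2}e^{-L/2}$. By~\eqref{eq:step}, $\|\psi_0\|\le C\varepsilon$ and $\|\cK\psi\|\le C\varepsilon\|\psi\|$ for every loss $\psi$, where
\[
\varepsilon=\E'\big[\theta(1+\lambda\theta)\,\eta(s/2+\lambda\theta/4)\big].
\]
We always have $\varepsilon\le\lambda^{-1}\sup_{x>0}x(1+x)\eta(x/4)\le C/\lambda$. If $s\ge2$, then $\E'\theta=1$ gives $\varepsilon\le e^{-s/4}\sup_{x>0}(1+x)e^{-x/8}$. So $\varepsilon$ is as small as we wish when $C_0$ is large. Then the series for $\Psi$ converges, and $\|\Psi\|\le C\varepsilon$. Lemma~\ref{lem:curv} yields $g''\ge(1-C\varepsilon)f''\ge\frac12f''$. Thus $g-\frac12f$ is convex, and Lemma~\ref{lem:identity} gives
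\begin{equation}\label{eq:half}
\Err(P')-\Err(P)\ge\tfrac12(\E'-\E)f(k\theta)=\tfrac12\int_0^\infty f''(D)\,(\E'-\E)(k\theta-D)_+\,dD .
\end{equation}
The integrand is continuous and nonnegative. It vanishes identically only if $P=P'$.

\emph{Item 3.} Let $\lambda=1.005$ and $s\le10^{-5}$. For the weight law $\delta_1$, the law at the root is the fixed point itself. Since $\E\tau^2\le\E|\tau|\le(\E\tau^2)^{1/2}$,
\[
\tfrac12(1-\sqrt m)\le\Err(\delta_1)\le\tfrac12(1-m).
\]
By Jensen's inequality and Lemma~\ref{lem:basic}(a), $1-m=\int\omega e^{-s\alpha-ka}\ge e^{-s-\lambda m}$. So $m+m^2/2\le s+\lambda m$, which gives $m\le2(\lambda-1)+\sqrt{2s}<\frac1{64}$. Hence $\Err_\lambda(\delta_1)>\frac7{16}$. On the other hand, $\Err_4(\delta_1)\le\frac14$ by Lemma~\ref{lem:basic}(d). With $\rho=\lambda/4$, \eqref{eq:pad} gives $\Err_\lambda(\delta_1^\rho)\le\frac12-\frac\rho4<\frac7{16}$. Since $\delta_1\preceq\delta_1^\rho$, the law fails at $\lambda$.
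\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

\paragraph{Proof Sketch.}
As $\Gamma\to0$, the operator $\cK$ approaches rank one and $\Psi$ approaches a multiple of $\qq$. Convexity of $g$ then becomes a scalar inequality. Lemma~\ref{lem:curv} controls the remainder at all degrees.

Fix $s$ and $\lambda$. Here $o(1)$ refers to $\Gamma\to0$ and is uniform in the weight laws and in $D$. By~\eqref{eq:fourier}, $F$ is increasing and concave, $Q''>0$, and
\[
\partial_v^2\big(vF(s+v)\big)=\int\omega\,\alpha(2-v\alpha)e^{-(s+v)\alpha}.
\]
This is the numerator in $K$. It is positive at $0$ and negative for $v>4$, so $0<K<\infty$. Also $\Delta'=-KQ''+vF''<0$ and $\Delta(\infty)=-1$.

\paragraph{Step 1: The Scalar Limit.}
Suppose $m(\mu)=m+o(1)$ for a number $m\in[1-e^{-s/2},1]$. Put $\kappa=\Gamma^2m$ and $v=\kappa D$. Since $|\xi|\le\artanh\Gamma$, a Taylor expansion gives $a/\kappa\to\alpha$ locally uniformly in $t$. For small $\Gamma$, Lemma~\ref{lem:basic}(a) gives $\frac13\le a/\kappa\le3\alpha$. Hence
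\begin{equation}\label{eq:gauss}
\int\big|(a/\kappa)^j\hat N_D-\alpha^je^{-(s+v)\alpha}\big|\le o(1)\,e^{-v/4},\qquad j=0,1,2 .
\end{equation}
Indeed, both terms are at most $(3\alpha)^je^{-s\alpha-v/3}$, and their difference tends to zero uniformly for bounded $t$ and $v$.

Let $H_P(m)=\E[\theta F(s+\lambda m\theta)]$. This function is concave, with $H_P(0)=F(s)$ and $H_P<1$. So it has a unique fixed point $m_P\in[F(s),1)$, and by concavity
\begin{equation}\label{eq:stable}
|H_P(m)-m|\ge F(s)\,|m-m_P|,\qquad B_P:=H_P'(m_P)\le1-F(s).
\end{equation}
By~\eqref{eq:fp} and~\eqref{eq:gauss}, $m(\mu_P)=H_P(m(\mu_P))+o(1)$. Therefore, with $V=\lambda m_P\theta$,
\begin{equation}\label{eq:E0}
m(\mu_P)=m_P+o(1),\qquad\Err(P)=\Err_*(P)+o(1),\qquad\Err_*(P):=\E\,Q(s+V).
\end{equation}
Put $A_P=\E[\theta|Q'(s+V)|]$ and $\beta_P=A_P/(m_P(1-B_P))$. Since $m_PB_P=\E[\theta VF'(s+V)]$,
\begin{equation}\label{eq:beta}
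\E[\theta\Delta(V)]=m_P(1-B_P)(K\beta_P-1),\qquad\lambda=\frac{(\E V)^2}{\E[VF(s+V)]}.
\end{equation}

\paragraph{Step 2: Failure Below $\lambda_*$.}
Let $V$ be feasible in~\eqref{eq:lstar}, let $\lambda$ be its value, and let $P$ be the law of $\theta=V/\E V$. Then $m_P=\E V/\lambda$, so $V=\lambda m_P\theta$ and~\eqref{eq:beta} gives $K\beta_P>1$. Therefore
\[
g_*(v)=Q(s+v)-\beta_P\,vF(s+v)
\]
is strictly concave on some interval. For a finitely supported weight law $P_1$, differentiate along $(1-\varepsilon)P+\varepsilon P_1$ at $\varepsilon=0$. By the implicit function theorem, the fixed point has derivative $(1-B_P)^{-1}\int\theta F(s+\lambda m_P\theta)\,d(P_1-P)$. So $\Err_*$ has derivative $\int g_*(\lambda m_P\theta)\,d(P_1-P)$.

Choose $P_1$ with an atom $\theta$ for which $\lambda m_P\theta$ lies inside that interval. Split this atom into two nearby atoms with the same mean, to obtain $P_2\succeq P_1$. For a small fixed $\varepsilon$, the more unequal law $(1-\varepsilon)P+\varepsilon P_2$ has strictly smaller $\Err_*$ than $(1-\varepsilon)P+\varepsilon P_1$. By~\eqref{eq:E0}, the Gini law fails at $\lambda$ for all small $\Gamma$. Hence $\liminf\lambda_c\ge\lambda_*$.

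\paragraph{Step 3: A Uniform Gap Above $\lambda_*$.}
Fix $\lambda>\lambda_*$ in Steps 3--5. We claim that $\sup_PK\beta_P<1$. Otherwise, by~\eqref{eq:beta}, there are weight laws $P_j$ with $\liminf\E\Delta(V_j^*)\ge0$, where $V_j^*$ is the size-biased version of $V_j=\lambda m_{P_j}\theta$. Pass to a subsequence along which $V_j^*\to V^*$ in law on $[0,\infty]$. Then $\E\Delta(V^*)\ge0$, so $V^*$ is not almost surely infinite. It has no atom at $0$, because $\E[1/V_j^*]\le1/\E V_j\le1/(\lambda F(s))$.

Since $\Delta$ is strictly decreasing, $\E\Delta(\rho V^*)>0$ for every $\rho\in(0,1)$. So $\rho V_j$ is feasible in~\eqref{eq:lstar} for large $j$. Its value is at least $\rho\lambda$, because $F$ is increasing. Letting $\rho\to1$ contradicts $\lambda>\lambda_*$.

\paragraph{Step 4: The Limit of $\Psi$.}
Let $P\preceq P'$. Their mixtures form an increasing chain, which we cut into $\lceil1/\Gamma\rceil$ equal steps. It suffices to compare consecutive laws, so we may assume $|H_P-H_{P'}|\le\Gamma$. Write $m,A,B,\beta,V$ for the quantities attached to $P'$. By~\eqref{eq:stable} and~\eqref{eq:E0}, $m(\mu_z)=m+o(1)$ for all $z$. So~\eqref{eq:gauss} applies to every $\mu_z$ with the same $\kappa$.

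Let $X$ be the Banach space of even $C^2$ functions of $\tau\in[-1,1]$ that vanish at $\pm1$, with norm $|\psi|_X=\frac12\sup|\partial_\tau^2\psi|$. If $|\psi|_X\le\varepsilon$, then $\psi+\varepsilon\qq$ is concave and lies between $0$ and $2\varepsilon\qq$. Thus
\begin{equation}\label{eq:X}
|\psi|_X\le\varepsilon\quad\Longrightarrow\quad\psi+\varepsilon\qq\text{ is a loss with }\|\psi+\varepsilon\qq\|\le4\varepsilon .
\end{equation}
In particular, linear estimates for losses extend to $X$. By~\eqref{eq:ode} and~\eqref{eq:r},
\[
-\tfrac12\partial_\tau^2\,U_{D,\mu}\psi=\Gamma^2\cosh^3(h)\int w\,r_\psi\,\alpha\hat N_D\cos(th),\qquad\text{where }\tanh h=\Gamma\tau .
\]
Here $h=o(1)$ and $w\alpha=1/(4\pi)$. So~\eqref{eq:gauss} gives, for every loss $\psi$,
\[
\big|\Gamma^{-2}\bar U_D\psi-\ell_v(\psi)\,\qq\big|_X\le o(1)\,e^{-v/4}\|\psi\|,\qquad\ell_v(\psi):=\int w\,r_\psi\,\alpha\,e^{-(s+v)\alpha}.
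\]
We have $\ell_v(\pp)=|Q'(s+v)|$, $\ell_v(\qq)=F'(s+v)$ and $|\ell_v(\psi)|\le C_se^{-v/4}\|\psi\|$, where $C_s$ denotes constants depending only on $s$. Also $\lambda\E'[\theta^2e^{-V/4}]=\E'[\theta Ve^{-V/4}]/m\le C_s$. Therefore $\psi_0=A\qq+o(1)$ in $X$, and $\cK=\cK_*+o(1)$ in operator norm on $X$, where
\[
\cK_*\psi=\lambda\,\E'[\theta^2\ell_V(\psi)]\,\qq,\qquad\cK_*\qq=B\qq .
\]
By~\eqref{eq:stable}, $\cK_*^j$ has norm at most $C_s(1-F(s))^{j-1}$. So a fixed power of $\cK$ has norm at most $\frac12$ for small $\Gamma$. Hence Lemma~\ref{lem:identity} applies, and
\[
\varepsilon:=|\Psi-m\beta\,\qq|_X=\Big|\Psi-\frac{A}{1-B}\,\qq\Big|_X=o(1).
\]

\paragraph{Step 5: Convexity.}
Write $\Psi=c_1\qq+\psi_1$ with $c_1=(m\beta-\varepsilon)_+$. Then $\psi_1$ is a loss with $\|\psi_1\|\le4\varepsilon$. If $c_1>0$ this is~\eqref{eq:X}, and otherwise $\psi_1=\Psi\le2\varepsilon\qq$. By Lemma~\ref{lem:curv}, $\Gamma^2u_{\psi_1}''\ge-o(1)f''$.

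Next, $u_\qq''=\int\omega\,a(Da-2)\hat N_D$ is nonnegative for $v\ge6$, because $Da\ge v/3$. For $v\le6$, \eqref{eq:gauss} gives
\[
f''=\kappa^2\big(Q''(s+v)+o(1)\big),\qquad u_\qq''=-\kappa\big(2F'(s+v)+vF''(s+v)+o(1)\big).
\]
So $\kappa u_\qq''\ge-(K+o(1))f''$ for all $D$. As $0\le\Gamma^2c_1\le\kappa\beta$, we conclude that
\[
g''\ge\big(1-K\beta-o(1)\big)f''.
\]
By Step 3 this is positive for small $\Gamma$, uniformly in the weight laws. So the Gini law holds at $\lambda$, and $\limsup\lambda_c\le\lambda_*$. This proves~\eqref{eq:lstar}.

\paragraph{Step 6: Numerical Bounds.}
Since $\Delta$ is continuous and decreasing, $\lambda_*=0$ exactly when $\Delta(0)=K|Q'(s)|-F(s)\le0$. From $\omega\le\frac12$ and $w\alpha=1/(4\pi)$ we get $F'\le2\pi Q''$, so $K\le4\pi$. Therefore
\[
K|Q'(\gamma)|\le\sqrt{2\pi/\gamma}\;e^{-\gamma/2},\qquad1-F(\gamma)\le\tfrac12\sqrt{2\pi/\gamma}\;e^{-\gamma/2}.
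\]
For $s\ge2$ this gives $\Delta(0)\le\frac32\sqrt\pi/e-1<0$. In the other direction, $Q''(s)/|Q'(s)|=(1+s)/(2s)$, $F(s)\le s$, and $F'(s)\ge e^{-2s}$ by Jensen's inequality for the density $\omega\alpha$. Taking $v=0$ in $K$ gives $\Delta(0)\ge s\,(4e^{-2s}/(1+s)-1)$, which is positive for $s\le0.48$.

Finally, let $V$ be feasible. Evaluate $F$, $F'$ and $Q'$ at $s+V$. Feasibility, and maximizing each term over $V$, give
\[
\E V<\E\big[KV|Q'|+V^2F'+V(1-F)\big]\le\sqrt{2\pi/e}+8e^{-2}+2/e<3.4 .
\]
Also $\E[V(1-F)]\le\E[V/(1+V/2)]\le\E V/(1+\E V/2)$, so $\E[VF]\ge(\E V)^2/(2+\E V)$. The value of $V$ is thus at most $2+\E V$, and $\lambda_*<5.4$. \qed

\section{Proof of Theorem~\ref{thm:gini}}

Let $\theta,\theta'\sim P$ be independent, and let $\epsilon$ be the sign of $\theta'-\theta$, with ties broken by a fair coin. Then $\epsilon$ is uniform, $\E[\epsilon(1-\theta)]=G(P)$ and $\E[1-\theta]=0$. So $\E[1-\theta\mid\epsilon]=\epsilon G(P)$, and Jensen's inequality gives $\E e^{x(1-\theta)}\ge\cosh(xG(P))$ for $x\ge0$.

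Apply~\eqref{eq:half} to $\delta_1\preceq P$. Then $f(k)=\Err(\delta_1)$, and
\[
\E f(k\theta)=\int w\,\hat N_k\;\E e^{ka(t)(1-\theta)}\ge f(k)\cosh\big(ka_0G(P)\big).
\]
By Lemma~\ref{lem:basic}(a) and (d), $ka_0\ge(\lambda-2)/2$. The bound follows from $\frac12(1+\cosh x)=\cosh^2(x/2)$.

For optimality, take a small $\rho>0$. Let $\theta=1+G/\rho$ with probability $\rho$, and $\theta=\theta_0:=1-G/(1-\rho)$ otherwise. This law has mean one and Gini coefficient $G$. By~\eqref{eq:E0} and Lemma~\ref{lem:basic}(d), $\Err_*(P)\le Q((\lambda-2)\theta_0)$ and $\Err_*(\delta_1)\ge Q(s+\lambda)$. Since $\log Q(\gamma)\sim-\gamma/2$, the exponential rate of their ratio is at most $G/(2(1-\rho))$. \qed

\section{Proof of Theorem~\ref{thm:info}}\label{app:info}

\paragraph{Reduction to One Transfer.}
Up to a permutation, $\theta$ is obtained from $\theta'$ by at most $n-1$ transfers, each of which brings two weights closer and keeps their sum~\cite[Lemma 2.B.1]{moa}. We use the pinning device of~\cite{montanari,ckpz}. Draw $t$ uniformly from $\{0,\dots,T-1\}$, and let $S$ reveal the indices and labels of $t$ independent uniform nodes. This changes the conditional entropy of the labels by at most $T\log|\mathcal Y|$. Call a quantity \emph{negligible} if it tends to zero, uniformly in the weights, as $n\to\infty$ and then $T\to\infty$. It suffices to show that one transfer increases $H(y\mid\mathbf A,\mathbf X,S)$ by at most a negligible amount.

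Let the transfer involve nodes $1$ and $2$. Let $O$ consist of $\mathbf X$, $S$ and the edges among the other nodes. The law of $(y,O)$ does not depend on $\theta_1,\theta_2$. Given $O$, the variables $y_1$, $y_2$ and $(y_j)_{j\ge3}$ are independent. The count $\mathbf A_{12}$ has entropy $o(1)$. So with $\mathbf A_i=(\mathbf A_{ij})_{j\ge3}$,
\[
H(y\mid\mathbf A,\mathbf X,S)=H(y\mid O)-I(y;\mathbf A_1,\mathbf A_2\mid O)+o(1).
\]

\paragraph{Pinning.}
Let $h_t$ be the entropy of the label of a fresh uniform node, given its index and $O$, when $t$ nodes are revealed. It is nonincreasing in $t$ and at most $\log|\mathcal Y|$. For $r$ fresh uniform nodes, the expected relative entropy between the conditional law of their labels and the product of its marginals is $\sum_{i<r}(h_t-h_{t+i})$. Its average over $t$ is at most $r^2\log|\mathcal Y|/T$. By Pinsker's inequality, these labels are independent given $O$, up to a negligible expected error in total variation.

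\paragraph{Decoupling.}
Let $\E_0$ refer to the reference law under which $\mathbf A_{ij}\sim\mathrm{Poi}(\theta_i\theta_j/n)$ for $i\le2<j$, independently of each other and of $(y,O)$. The density of $\mathbf A_i$ given $y$ is
\[
\Lambda_i=\prod_{j\ge3}W(y_i,y_j)^{\mathbf A_{ij}}\,e^{-\theta_i\theta_j(W(y_i,y_j)-1)/n}.
\]
Let $\langle\cdot\rangle$ average over $y$ given $O$, and put $\varphi(x)=x\log x$. Then
\[
I(y;\mathbf A_1,\mathbf A_2\mid O)=\E_0\varphi(\Lambda_1\Lambda_2)-\E_0\varphi(\langle\Lambda_1\Lambda_2\rangle).
\]
The first term is a constant multiple of $\theta_1+\theta_2$. Define $\bar\Lambda_i$ like $\Lambda_i$, with $W(y_i,y_j)$ replaced by $\bar W(y_i,j)=\sum_{c\in\mathcal Y}W(y_i,c)\,\mathbb P(y_j=c\mid O)$.

We claim that replacing $\langle\Lambda_1\Lambda_2\rangle$ by $\langle\bar\Lambda_1\rangle\langle\bar\Lambda_2\rangle$ changes the second term negligibly. Under the reference law, the number $N$ of edges in $\mathbf A_1,\mathbf A_2$ is Poisson with mean at most $2M^2$. Both quantities lie in $[C^{-1-N},C^{1+N}]$, where $C=C(M,W)$. So we may restrict to bounded $N$, where $\varphi$ is Lipschitz. Each list of endpoints has probability at most $(M^2/n)^N$, a bounded multiple of the uniform law. By pinning, the labels of the endpoints are independent given $O$, up to a negligible error. Pinning with $r=2$ also shows that $\frac1n\sum_{j\geq3}\theta_jW(c,y_j)$ has negligible expected conditional variance for each $c$. So for each value of $(y_1,y_2)$, the average of $\Lambda_1\Lambda_2$ over the other labels is $\bar\Lambda_1\bar\Lambda_2$, up to a negligible $L^1$ error. This proves the claim.

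\paragraph{Concavity.}
Given $O$, the variables $\langle\bar\Lambda_1\rangle$ and $\langle\bar\Lambda_2\rangle$ are independent with mean one under the reference law. Hence
\[
\E_0\varphi(\langle\bar\Lambda_1\rangle\langle\bar\Lambda_2\rangle)=\sum_{i=1}^2\E_0\varphi(\langle\bar\Lambda_i\rangle)=\sum_{i=1}^2\big(\E_0\varphi(\bar\Lambda_i)-J(\theta_i)\big).
\]
Here $\E_0\varphi(\bar\Lambda_i)$ is a constant multiple of $\theta_i$. The function $J(x)$ is the mutual information, given $O$, between $y_1$ and Poisson processes of rates $(\theta_j\bar W(y_1,j)/n)_{j\ge3}$ observed for time $x$. By symmetry, the constant and $J$ are the same for both nodes.

Given $(y_1,O)$, the increments of these processes over intervals of equal length are i.i.d. So each increment adds no more information than the previous one. As $J$ is continuous, it is concave. Up to a negligible error, $I(y;\mathbf A_1,\mathbf A_2\mid O)$ is therefore $J(\theta_1)+J(\theta_2)$ plus a constant multiple of $\theta_1+\theta_2$. The transfer does not decrease this quantity, which completes the proof. \qed

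\end{document}
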